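# Crossings of a fixed level by the perturbed empirical process: limit laws for all windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ have a positive $C^2$ density $s$ on $[0,1]$. Let $\hat F_n$ be its kernel estimator, with window $h\to0$ and a bounded, even, non-negative, compactly supported kernel. We find the limit law of the number of crossings of a single level by $\sqrt n(\hat F_n-F)$ in every range of windows. When $nh^4$ is bounded, the limit of the normalized count is an integral against the local time of a Brownian bridge with drift. When $nh^4\to\infty$, we scale the level with the bias and assume that $s'$ meets it only at $k\ge1$ interior points, transversally. The limit is then a weighted sum of $k$ independent exponential variables if $nh^5\to0$, a sum of $k$ independent odd integers if $nh^5\to a^2>0$, and $k$ if $nh^5\to\infty$. In particular, under this assumption, the number of zeros recovers the number of local extrema of $s$ if and only if the window is super-optimal. For $s'<0$, the same method gives the limit law, at the scale $n^{1/6}$, of the number of crossings of $F$ by the concave majorant of the empirical distribution function on a compact subinterval of $(0,1)$.

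***Franchissements d'un niveau fixé par le processus empirique perturbé : lois limites pour toutes les fenêtres***

**Résumé.** Pour une densité strictement positive et de classe $C^2$ sur $[0,1]$, nous déterminons la loi limite du nombre de franchissements d'un seul niveau par le processus empirique perturbé, dans chaque régime de fenêtres. Une hypothèse de transversalité est faite lorsque $nh^4\to\infty$.

## Version française abrégée

Les résultats de [3] et [4] portent sur une moyenne en le niveau. Nous supprimons cette moyenne grâce à une formule de Rice asymptotique qui ne suppose pas l'existence d'une densité pour le processus. Le théorème 1 donne une limite en termes de temps local. Le théorème 2 décrit, sous l'hypothèse de transversalité, le passage d'une somme de variables exponentielles au nombre d'extrema de la densité. Le théorème 3 traite le majorant concave.

## 1. Introduction and notation

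**1.** Let $X_1,\dots,X_n$ be a sample from a distribution function $F$ with density $s$ on $[0,1]$, and let $F_n$ be its empirical distribution function. For a kernel $\varphi$ and a window $h=h_n\to0$, put $\varphi_h=h^{-1}\varphi(\cdot/h)$, $\hat F_n=\varphi_h*F_n$ and $\hat s_n=\hat F_n'$. We study the number of crossings of a level $x_n$ by the perturbed empirical process [17]:
$$N_n=\#\{u\in(h,1-h):\ \sqrt n(\hat F_n(u)-F(u))=x_n\}.$$

Berzin-Joseph, León and Ortega [4], and Berzin-Joseph [3] for $nh^4\to\infty$, obtained limit theorems for this count integrated over the level against a regular function $f$. Remark 1 of [3] gives the motivation. One would like to take for $f$ a Dirac mass, and thereby to count the local extrema of $s$.

We solve this fixed-level problem under the hypotheses of Section 2. At level zero, when $s$ has $k\ge 1$ critical points, all interior and non-degenerate, the answer is as follows.

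| Window | Order of $N_n$ | Limit |
|---|---|---|
| $h\lesssim n^{-1}$ | $n^{1/2}$ | local time, with a Poisson weight |
| $n^{-1}\ll h\lesssim n^{-1/4}$ | $h^{-1/2}$ | local time, with a Gaussian weight |
| $n^{-1/4}\ll h\ll n^{-1/5}$ | $(nh^5)^{-1/2}$ | weighted sum of $k$ exponential variables |
| $h\asymp n^{-1/5}$ | $1$ | sum of $k$ random odd integers |
| $h\gg n^{-1/5}$ | $1$ | $k$ |

The third and fourth lines cannot be read from Theorem 1 of [3]. Its limits are deterministic, whereas the count at one level remains random.

**2.** Fixed-level results are known in neighbouring settings.

- Without smoothing, they go back to Smirnov [15] and Dwass [8]. Khoshnevisan [9] related the count to the local time of the bridge.
- For regularized Brownian motion and other processes, convergence to the local time is due to Wschebor [16] and Azaïs [1]. For random walks, see [6, 12].
- The mean number of crossings of shot noise is studied in [5].
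- The scale $n^{-1/5}$, and the function $\gamma$ below, appear in the *mean* number of modes of kernel estimators [10, 11, 14].

We know of no fixed-level limit law for the perturbed empirical process. Gaussian approximation fails when a window contains boundedly many points. The usual Rice formula is also unavailable, since $\hat F_n(u)$ has atoms and may be almost lattice-valued.

We use the following observation instead. Modulo one, $n\hat F_n(u)$ depends only on the points near $u$, and its law hardly changes while $nF(u)$ runs through many periods. This averages out the lattice. It leads to the rule
$$\text{number of crossings}\ \approx\ \int\sqrt n\,E|\hat s_n(u)-s(u)|\ \ell(du),$$
where $\ell$ is a local time. Section 3 makes this precise for a class of local estimators. Sections 4 and 5 treat kernel estimators, and Section 6 treats the concave majorant.

## 2. Hypotheses and notation

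**(H1)** $\varphi$ is a bounded even probability density supported in $[-1,1]$.

**(H2)** $s$ is positive and of class $C^2$ on $[0,1]$.

**(H3)** For the given $x\in\mathbb R$, the function $s'-x$ has exactly $k\ge1$ zeros $u_1<\dots<u_k$ in $[0,1]$. They lie in $(0,1)$, and $s''(u_i)\neq0$.

**(H4)** $s'<0$ on $[0,1]$.

Hypotheses (H1), (H2) and $h\to0$ are always in force. We write
$$K_2=\int v^2\varphi(v)\,dv,\qquad A_n=\tfrac12K_2\sqrt n\,h^2,\qquad w=h\vee n^{-1},\qquad B_n=\sqrt n(F_n-F).$$
Thus $A_n=1/c_n$ in the notation of [3].

Let $W$ be a two-sided Brownian motion, $b^F$ an $F$-Brownian bridge, $\mathcal N$ a standard Gaussian variable, and $g_t$ the centred Gaussian density of variance $t$. A local time $\ell(du)$ is normalized as an occupation density for Lebesgue measure in time. For $\theta>0$, set
$$\kappa(\theta)=E\Big|\theta^{-1}\sum_j\varphi(T_j)-1\Big|,\qquad \gamma(\theta)=E\big|1+\|\varphi\|_2\,\mathcal N/\theta\big|,$$
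where $(T_j)$ is a Poisson process of rate $\theta$ on $\mathbb R$. Set $\kappa(0)=2$.

All estimates are for $n$ large. The constants $c,C$ do not depend on $n$, on the positions $u,v$, or on the step $\delta$ introduced below.

## 3. Crossings of local estimators

Under the probability $\tilde P$, the sample is replaced by a Poisson process $\Pi$ of intensity $ns$, and $F_n(u)=\Pi[0,u]/n$. Let $\mathcal G_v$ be generated by the points in $[0,v]$. For $j\in\mathbb Z$ and $0<\alpha\le n$, the Poisson probabilities satisfy the standard bounds
$$p_\alpha(j)\le \frac{C}{\sqrt{1+\alpha}\,\big(1+(j-\alpha)^2/n\big)},\qquad |p_\alpha(j)-g_\alpha(j-\alpha)|\le \frac C\alpha.\tag{1}$$

If $d_n\to d<1$, the density of the sample law $P$ with respect to $\tilde P$ on $\mathcal G_{d_n}$ is
$$\frac{p_{n(1-F(d_n))}(n-\Pi[0,d_n])}{p_n(n)}=\frac{g_{1-F(d)}(B_n(d_n))}{g_1(0)}+o(1).\tag{2}$$
It is bounded, and its limit is the density of $b^F$ with respect to $W\circ F$ on $[0,d]$. Hence, for $\mathcal G_{d_n}$-measurable variables, moment bounds and uniform integrability pass from $\tilde P$ to $P$. So do limit theorems holding jointly with $B_n$, with $W\circ F$ replaced by $b^F$.

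In this section $\hat F_n$ is any continuous estimator, and $Z_n=\sqrt n(\hat F_n-F)-x_n$. We are given a rate $r=r_n$ with $w^{-1/2}\le r\le C\sqrt n$, and a deterministic $C^1$ function $\mu_n$ with $|\mu_n'|\le Cr$.

For $u\in[h,1-2w]$, let $\Pi^u$ be the restriction of the translated configuration $\Pi-u$ to $V=(-h,h+w]$. We assume three conditions.

**(L1)** There are absolutely continuous random functions $Z^u$ on $[0,w]$ of the form
$$\sqrt n\,Z^u(z)=\Pi[0,u-h]+\Psi_n(\Pi^u,z)-G(u+z),\qquad G=nF+\sqrt n\,x_n,$$
where $\Psi_n$ does not depend on $u$.

**(L2)** On an event $\Omega_n$ with $\tilde P(\Omega_n^c)=O(1/n)$, we have $Z^u(z)=Z_n(u+z)$ for all $u,z$, and no zero of $Z_n$ in $(h,1-h)$ is a local extremum.

For $0<\delta\le\sqrt w/r$, put
$$\Delta=Z^u(\delta)-Z^u(0),\quad \zeta=Z^u(0)-B_n(u-h)-\mu_n(u),\quad \Theta=|\zeta|+|\Delta|,\quad H=e^{\Pi^u(V)/(nw)},$$
and $m_\delta(u)=\tilde E|\Delta|/\delta$.

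**(L3)** The limit $\rho_n(u)=\lim_{\delta\to0}m_\delta(u)$ exists, and
$$\tilde E\big[(|\Delta|+\delta r)(1+\Theta/\sqrt w)^2H\big]\le C\delta r.$$

In particular $m_\delta\le Cr$. Since $nw\ge1$, each moment of $H$ is bounded. By Hölder's inequality, the bound in (L3) therefore follows from
$$\|\zeta\|_4\le C\sqrt w,\qquad \|(Z^u)'(z)\|_4\le Cr.\tag{3}$$

For an open interval $J$, let $N(J)$ be the number of zeros of $Z_n$ in $J$ on $\Omega_n$, and zero off $\Omega_n$. As in the polygonal proof of Rice's formula [2], we compare it with a count of sign changes:
$$N^\delta(J)=\int_J\chi_\delta(u)\,du,\qquad \chi_\delta(u)=\delta^{-1}\mathbf 1\{Z^u(0)Z^u(\delta)<0\}.$$
We have
$$N(J)\le\liminf_{\delta\to0}N^\delta(J),\qquad N^\delta((c,d-\delta))\le N((c,d))\ \text{ on }\Omega_n.\tag{4}$$
Indeed, on $\Omega_n$, $N^\delta$ is the number of sign changes along a grid of mesh $\delta$, averaged over the position of the grid. Each sign change encloses a zero. Conversely, $Z_n$ takes both signs near each zero, so every sufficiently fine grid detects any given finite set of zeros.

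### 3.1. An asymptotic Rice formula

Let $\Lambda(u)$ be the number of integers $j$ for which $j+\sqrt nZ^u(0)$ and $j+\sqrt nZ^u(\delta)$ have strictly opposite signs. Like $\Delta$ and $\Theta$, it is a function of $(\Pi^u,u)$ alone.

**LEMMA 1.** – *Let $J\subset[h,1-2w]$ be an interval of length $L/n$, with $1\le L\le2w^{-1/4}$. For every $u_0\in J$ and $p=0,1,2$,*
$$\frac1{\delta\sqrt n\,|J|}\int_J\tilde E\Lambda(u)\,du=m_\delta(u_0)+O(r/L),\qquad \frac1{\delta\sqrt n\,|J|}\int_J\tilde E[\Lambda\Theta^p](u)\,du\le Cr(L\sqrt w)^p.$$

*Proof.* – Fix a configuration $\omega$ on $V$, substitute it for $\Pi^u$, and let $u$ run through $J$. Write $\Delta_0,\Theta_0$ for the values at $u_0$. Since $s$ is Lipschitz, $L^2\le4r$ and $|\mu_n'|\le C\sqrt n$,
$$|\Delta-\Delta_0|\le C\delta L/\sqrt n\le C\delta r/L,\qquad \Theta\le\Theta_0+CL\sqrt w.$$

Now $\Lambda$ counts the integers in $I(u)-G(u)$, where $I(u)$ is the open interval with endpoints $\Psi_n(\omega,0)$ and $\Psi_n(\omega,0)+\sqrt n\Delta$. This interval lies between two intervals that do not depend on $u$ and have lengths $\sqrt n(|\Delta_0|+O(\delta r/L))$. The smaller one may be empty.

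For a fixed interval $I$, the function $t\mapsto\#(\mathbb Z\cap(I-t))$ is non-negative and 1-periodic, with mean $|I|$. Also, $G$ maps $J$ onto an interval of length at least $cL$, with derivative constant up to a factor $1+O(L/n)$. Hence
$$\Big|\frac1{\sqrt n\,|J|}\int_J\Lambda(\omega,u)\,du-|\Delta_0|\Big|\le \frac CL\,(|\Delta_0|+\delta r).$$

It remains to compare the laws of $\Pi^u$ and $\Pi^{u_0}$. As $\log s$ is Lipschitz, the logarithm of their likelihood ratio is
$$O\big(L\,\omega(V)/n+Lw\big)=O\big(Lw(1+\log H)\big).$$
Since $Lw\to0$, the ratio differs from $1$ by at most $CLwH\le CH/L$, uniformly in $u\in J$. Integrate with respect to the law of $\Pi^{u_0}$ and use (L3). ∎

**LEMMA 2.** – *Let $v\ge0$ and $y_v(u)=B_n(v)+\mu_n(u)$.*

*(i) If $J\subset[v+h,1-2w]$ and $|J|\ge1/n$, then*
$$\tilde E[N^\delta(J)\mid\mathcal G_v]\le Cr\int_J\frac{du}{\sqrt{u-h-v}\,\big(1+y_v(u)^2\big)}.$$

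*(ii) If $t\ge4w$, $J\subset[v+t,1-2w]$ and $|J|\ge(t/w)^{1/4}/n$, then*
$$\Big|\tilde E[N^\delta(J)\mid\mathcal G_v]-\int_Jm_\delta(u)\,g_{F(u)-F(v)}(y_v(u))\,du\Big|\le \frac{Cr|J|}{\sqrt t}\Big(\frac wt\Big)^{1/4}.$$

*The resulting upper bounds also hold for $N(J)$, with $\rho_n$ in place of $m_\delta$.*

*Proof.* – The count $\Pi(v,u-h]$ is Poisson with mean $\alpha=n(F(u-h)-F(v))$, and it is independent of $\mathcal G_v$ and $\Pi^u$. Moreover,
$$Z^u(0)=y_v(u)+\zeta+(\Pi(v,u-h]-\alpha)/\sqrt n.$$
Given $\mathcal G_v$ and $\Pi^u$, the mean of $\chi_\delta(u)$ is thus $\delta^{-1}\sum p_\alpha(j)$. The sum runs over exactly $\Lambda(u)$ integers $j$, and each of them satisfies
$$|(j-\alpha)/\sqrt n+y_v(u)|\le\Theta.$$

For these $j$, the first bound in (1) gives
$$\sqrt n\,p_\alpha(j)\le \frac{C(1+\Theta^2)}{\sqrt{u-h-v+1/n}\,\big(1+y_v(u)^2\big)}.$$
Cut $J$ into intervals of length between $1/n$ and $2/n$. On each of them the denominator varies by a bounded factor, so Lemma 1 gives (i).

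For (ii), cut $J$ into intervals of length $L/n$ with $(t/w)^{1/4}\le L\le2(t/w)^{1/4}$. Here $\alpha\ge cnt$. For variances at least $ct$, the Gaussian density has derivative $O(1/t)$ in space and $O(t^{-3/2})$ in the variance. So for $u,u_0$ in the same interval, the second bound in (1) gives
$$\sqrt n\,p_\alpha(j)=g_{F(u_0)-F(v)}(y_v(u_0))+O\big((\Theta+L\sqrt w)/t\big).$$
Apply Lemma 1 and average over $u_0$. The error per unit length is $O\big(r/(L\sqrt t)+rL\sqrt w/t\big)$, which proves (ii).

The last assertion follows from (4), Fatou's lemma and $m_\delta\le Cr$. ∎

### 3.2. Convergence to the local time

Let $T>0$, $v=v_n$ and $\tau=\tau_n\le1$ satisfy $w/\tau\to0$ and $\limsup(v+T\tau)<1$. We take $v=0$ unless $\Omega_n$ is almost sure. Put
$$Y_n(t)=\tau^{-1/2}\big(B_n(v+\tau t)-B_n(v)\big).$$

**PROPOSITION 1.** – *Assume (L1)–(L3), and condition on a realization of $\mathcal G_v$. Suppose that*
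$$\frac{F(v+\tau t)-F(v)}\tau\to S(t),\qquad \frac{y_v(v+\tau t)}{\sqrt\tau}\to\nu(t),\qquad \frac{\rho_n(v+\tau t)}r\to\varrho(t)$$
*on $(0,T]$, the first two locally uniformly, where $S,\nu\in C^1[0,T]$, $S'>0$ and $\varrho\in C[0,T]$. Suppose also that for each $\varepsilon>0$ there are $\delta=\delta_n\le\sqrt w/r$ such that*
$$w/\delta=o(r\sqrt\tau),\qquad \int_{v+h}^{v+T\tau}|m_\delta-\rho_n|\,du\le\varepsilon r\tau\quad\text{for large }n.\tag{5}$$
*Then, under $\tilde P$,*
$$\Big(Y_n,\ \frac{N((v+h,v+T\tau))}{r\sqrt\tau}\Big)\xrightarrow{\mathcal D}\Big(W\circ S,\ \int_0^T\varrho\,d\ell\Big),$$
*where $\ell$ is the local time at zero of $W\circ S+\nu$. The second coordinate is uniformly integrable.*

*Remark 1.* – The limit is a function of $W$, so the convergence holds jointly for several values of $T$. Conditioning each block on a slightly earlier past, as we do below, is a standard device for local times; compare [7].

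*Proof.* – Since $n\tau\to\infty$, Donsker's theorem gives $Y_n\to W\circ S$ in law. Fix a small $\eta=T/q$ with $q$ an integer. Put $t_j=v+j\eta\tau$, $J_j=(t_j,t_{j+1})$ for $1\le j<q$, and $J=(t_1,t_q)$. Fix $\varepsilon$ and take $\delta$ as in (5).

By Lemma 2(i), the zeros in $(v+h,t_2)$ contribute at most $Cr\sqrt{\eta\tau}$ in mean. By (4),
$$N^\delta(J)-N(J)\le1+\delta^{-1}\mathbf 1_{\Omega_n^c},$$
and the right side has mean $o(r\sqrt\tau)$ by (5). Lemma 2(ii) bounds $\tilde EN(J)-\tilde EN^\delta(J)$ from above. Together these give
$$\tilde E|N(J)-N^\delta(J)|\le\big(C\varepsilon\eta^{-1/2}+o(1)\big)r\sqrt\tau.$$

Let $D_j=N^\delta(J_j)-\tilde E[N^\delta(J_j)\mid\mathcal G_{t_{j-1}}]$. As $\chi_\delta(u)$ is $\mathcal G_{u+2w}$-measurable, $D_j$ and $D_{j'}$ are orthogonal when $|j-j'|\ge3$. For $u\in J_j$, Lemma 2(i) gives
$$\tilde E\Big[\int_u^{t_{j+1}}\chi_\delta\ \Big|\ \mathcal G_{u+2w}\Big]\le 3w/\delta+Cr\sqrt{\eta\tau}.$$
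Consequently,
$$\tilde E\Big(\sum_jD_j\Big)^2\le5\sum_j\tilde EN^\delta(J_j)^2\le C\big(w/\delta+r\sqrt{\eta\tau}\big)\tilde EN^\delta(J)\le\big(C\sqrt\eta+o(1)\big)r^2\tau.$$

By Lemma 2(ii), the sum of the conditional means, divided by $r\sqrt\tau$, equals $\Gamma_\eta(Y_n)+O(\varepsilon\eta^{-1/2})+o(1)$, where
$$\Gamma_\eta(Y)=\sum_{j=1}^{q-1}\int_{j\eta}^{(j+1)\eta}\varrho(t)\,g_{S(t)-S((j-1)\eta)}\big(Y((j-1)\eta)+\nu(t)\big)\,dt.$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$\limsup_n\tilde E\Big|\frac{N((v+h,v+T\tau))}{r\sqrt\tau}-\Gamma_\eta(Y_n)\Big|\le C\eta^{1/4}.$$

The functional $\Gamma_\eta$ is bounded, which gives uniform integrability. It is a continuous function of finitely many coordinates, so $\Gamma_\eta(Y_n)\to\Gamma_\eta(W\circ S)$ in law, jointly with $Y_n$.

Finally, the $j$-th term of $\Gamma_\eta(W\circ S)$ is the conditional mean of $\int_{j\eta}^{(j+1)\eta}\varrho\,d\ell$ given the past at time $(j-1)\eta$. Given the past at any time, the local time of the next $\eta$ units has mean at most $C\sqrt\eta$. The same orthogonality argument therefore shows that $\Gamma_\eta(W\circ S)\to\int_0^T\varrho\,d\ell$ in $L^1$ as $\eta\to0$. ∎

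## 4. Perturbed empirical process

From now until Section 6, $\hat F_n$ is the kernel estimator.

**THEOREM 1.** – *Assume (H1), (H2), $A_n\to A<\infty$ and $x_n\to x$. Let $\ell$ be the local time at level $x$ of $b^F+As'$.*

*(a) If $nh\to\lambda\in[0,\infty)$, then*
$$n^{-1/2}N_n\xrightarrow{\mathcal D}\int_0^1s(u)\,\kappa(\lambda s(u))\,\ell(du).$$

*(b) If $nh\to\infty$, then*
$$\sqrt h\,N_n\xrightarrow{\mathcal D}\sqrt{2/\pi}\,\|\varphi\|_2\int_0^1\sqrt{s(u)}\,\ell(du).$$

*In both cases the expectations converge.*

*Remark 2.* – For $\lambda=0$ and $x=0$, the limit is twice the local time at zero of a standard bridge. This is twice a Rayleigh variable, as in the unsmoothed problem [8, 15] when both directions of crossing are counted.

Put $r=w^{-1/2}+A_n$ and $\mu_n=\sqrt n(\varphi_h*F-F)-x_n$. Taylor's formula gives, uniformly on $[h,1-h]$,
$$\mu_n=A_n(s'+o(1))-x_n,\qquad \mu_n'=A_n(s''+o(1)).\tag{6}$$

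**LEMMA 3.** – *For every sequence $h\to0$, conditions (L1)–(L3) hold with $\Omega_n$ almost sure. Uniformly in $u$,*
$$\rho_n(u)=\begin{cases}\sqrt n\,s(u)\,\kappa(\lambda s(u))+o(r)&\text{if }nh\to\lambda<\infty,\\[2pt] E\big|\|\varphi\|_2\sqrt{s(u)/h}\;\mathcal N+A_ns''(u)\big|+o(r)&\text{if }nh\to\infty.\end{cases}\tag{7}$$
*If $nh\to\lambda\in[0,\infty]$ and $nh^5$ is bounded, then*
$$\lim_{\varepsilon\to0}\limsup_n\ \sup_u|m_{\varepsilon w}(u)-\rho_n(u)|/r=0.\tag{8}$$

*Proof.* – Let $\Phi$ be the distribution function of $\varphi$. Then (L1) holds with $Z^u=Z_n(u+\cdot)$ and $\Psi_n(\omega,z)=\sum_{t\in\omega}\Phi((z-t)/h)$.

We check (L2). If $\Pi$ is empty, $Z_n$ is strictly decreasing. Otherwise, condition on the number of points $T_j$ of $\Pi$ and on the differences $T_j-T_1$. Then $T_1$ has a density, and $n\hat F_n(u)=R(u-T_1)$ for a fixed function $R$. Extend $G$ to an increasing homeomorphism of $\mathbb R$. If a zero of $Z_n$ is a local extremum, then $T_1$ is a local extreme value of $t\mapsto G^{-1}(R(t))-t$. There are only countably many such values, so this has probability zero.

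For (L3), note that
$$Z_n'(u)=\int\varphi_h(u-t)\,dB_n(t)+\mu_n'(u),\qquad \zeta=\int_{(u-h,u+h]}\Phi\Big(\frac{u-t}h\Big)dB_n(t).$$
The map $u\mapsto Z_n'(u)$ is continuous in $L^2(\tilde P)$, so $\rho_n(u)=\tilde E|Z_n'(u)|=\sqrt n\,\tilde E|\hat s_n(u)-s(u)|$. When $nh\ge1$, Rosenthal's inequality gives (3). When $nh<1$, we have $w=1/n$ and
$$\Theta/\sqrt w\le C(1+\Pi^u(V)),\qquad |\Delta|\le n^{-1/2}\sum_{t\in\Pi^u}\psi(t)+C\delta\sqrt n,$$
where $\psi(t)=\Phi((\delta-t)/h)-\Phi(-t/h)\ge0$ has integral $\delta$. Since $\Pi^u(V)$ is Poisson with bounded mean, Mecke's formula gives (L3).

If $nh\to\infty$, (7) follows from Lindeberg's theorem and boundedness in $L^2$. If $0<\lambda<\infty$, it follows in the same way from the convergence of the points $(u-T_j)/h$ to a Poisson process of rate $\lambda s(u)$. In both cases $w/h$ is bounded, and
$$\|\Delta/\delta-Z_n'(u)\|_2\le Ch^{-1/2}\sup_{0\le z\le\delta/h}\|\varphi(\cdot+z)-\varphi\|_2+o(r).$$
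This proves (8) for $\lambda>0$.

Let $\lambda=0$ and $\delta=\varepsilon/n$, and let $D$ be either $\Delta/\delta$ or $Z_n'(u)$. Then $\tilde ED=o(\sqrt n)$ and $D\ge-\sqrt n(s(u)+o(1))$. Equality holds when $(u-h,u+\delta+h]$ contains no point, which has probability $1-O(\varepsilon)-o(1)$. Thus
$$\tilde E|D|=\tilde ED+2\tilde ED^-=2\sqrt n\,s(u)\big(1+O(\varepsilon)+o(1)\big).$$
This gives (7) and (8) for $\lambda=0$. ∎

*Proof of Theorem 1.* – Apply Proposition 1 with $v=0$, $\tau=1$, $T=d<1$, $S=F$ and $\nu=As'-x$. Its hypotheses follow from (6)–(8). By (2), this proves the theorem for the zeros in $(h,d)$, with uniform integrability.

Next apply Lemma 2(i) and (2) to the reflected sample $1-X_j$. Under $P$, the mean number of zeros in $[d,1-h)$ is at most $Cr\sqrt{1-d}$. Also $E\ell([d,1])\le C\sqrt{1-d}$. Let $d\to1$. ∎

## 5. Large windows and the extrema of the density

For $\beta>0$, let
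$$\xi(t)=(\varphi*W)(t)+\beta t,\qquad M_0=\#\{t\in\mathbb R:\xi(t)=\xi(0)\},$$
and define
$$Q_\beta(\{j\})=\frac1{j\beta}\,E\big[|\xi'(0)|\,\mathbf 1\{M_0=j\}\big],\qquad j=1,2,\dots\tag{9}$$
The proof below shows that $Q_\beta$ is a probability on the odd integers, with mean $\gamma(\beta)>1$. Under (H3), set
$$\theta_i=\frac{K_2|s''(u_i)|}{2\sqrt{s(u_i)}}.$$

**THEOREM 2.** – *Assume (H1)–(H3), $h\to0$, $nh^4\to\infty$ and $x_n=xA_n$.*

*(a) If $nh^5\to0$, then*
$$\sqrt{nh^5}\,N_n\xrightarrow{\mathcal D}\sqrt{2/\pi}\,\|\varphi\|_2\sum_{i=1}^k\mathcal E_i/\theta_i,$$
*where the $\mathcal E_i$ are independent standard exponential variables.*

*(b) If $nh^5\to a^2$ with $0<a<\infty$, then the law of $N_n$ converges to $Q_{a\theta_1}*\dots*Q_{a\theta_k}$.*

*(c) If $nh^5\to\infty$, then $E|N_n-k|\to0$.*

*In all three cases, $EN_n\sim\sum_i\gamma(\theta_i\sqrt{nh^5})$.*

*Remark 3.* – Change variables by $x=s'(u)$ in Theorem 1 of [3]. Its deterministic limits become the integrals against $f$ of the limiting *means* found here. Formally substituting a Dirac mass for $f$ thus gives the correct mean in all three cases, but the correct law only in case (c).

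*Proof.* – By (6), $\mu_n$ has exactly $k$ zeros $u_{i,n}\to u_i$, and
$$|\mu_n(u)|\ge cA_n\min_i|u-u_{i,n}|.$$
Fix $d\in(u_k,1)$. By reflection, Lemma 2(i) and (2), the number of zeros in $[d,1-h)$ has $P$-mean $O(r/A_n^2)$. This is negligible, since the count has order $r/A_n$ in all three cases. We therefore work on $(h,d)$, first under $\tilde P$.

*Step 1: means.* Let $J_i=(u_{i,n}-R/A_n,\,u_{i,n}+R/A_n)$ with $R$ large and fixed. By Lemma 2(i), the mean of $N$ or $N^\delta$ outside these intervals is at most $Cr/(RA_n)$. On $J_i$, apply Lemma 2(ii) with $v=0$ and $t$ a positive constant. The error is $o(r/A_n)$, and
$$\int_{J_i}g_{F(u)}(\mu_n(u))\,du\le\frac{1+o(1)}{A_n|s''(u_i)|}.$$
Using (7) and letting $R\to\infty$, we get
$$\tilde EN((h,d))\le(1+o(1))\sum_i\gamma(\theta_i\sqrt{nh^5}).\tag{10}$$

Since $\sup|B_n|$ is tight, $Z_n$ changes sign near every $u_i$ with probability tending to one. In case (c), the right side of (10) tends to $k$. Hence $\tilde E|N((h,d))-k|\to0$, and (c) follows from (2).

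For the other cases, choose $\eta$ so that the intervals $[u_i-2\eta,u_i+2\eta]$ are disjoint, lie in $(0,d)$, and contain no zero of $s''$. Put $O_i=(u_i-\eta,u_i+\eta)$. The zeros outside the $O_i$ are negligible. In case (b), the preceding estimates, with (4) and (8), also give
$$\lim_{\varepsilon\to0}\limsup_n\tilde E|N(O_i)-N^{\varepsilon h}(O_i)|=0.\tag{11}$$

*Step 2: localization.* Fix $i$ and suppose $s''(u_i)>0$; otherwise change the signs of the processes below. Put
$$(\tau,\beta)=\big(1/(nh^4),\,\theta_i\big)\ \text{ in case (a)},\qquad (\tau,\beta)=(h,\,a\theta_i)\ \text{ in case (b)}.$$
Then $h\le\tau$. Let $U=B_n+\mu_n$ and $\iota=\sqrt{s(u_i)\tau}$. By (6) and the evenness of $\varphi$, uniformly near $\overline{O_i}$,
$$Z_n-\varphi_h*U=\mu_n-\varphi_h*\mu_n=o(hA_n)=o(\iota).\tag{12}$$

For $y\ge1$, consider the stopping time
$$\sigma=\inf\{u\ge u_i-2\eta:\ U(u)\ge-y\iota\}\wedge(u_i+\eta).$$
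Then $\sigma\to u_i$ in probability. With probability tending to one, $U(\sigma)=-y\iota+O(n^{-1/2})$. By the strong Markov property and Donsker's theorem, conditionally on $\mathcal G_\sigma$,
$$U_n(t):=U(\sigma+\tau t)/\iota\ \xrightarrow{\mathcal D}\ W(t)+\beta t-y,$$
locally uniformly in $t\ge0$.

Consider the following two events.

- $U_n\le-y/2$ on $[0,4h/\tau]$. In case (a), the probability of failure tends to zero. In case (b), its upper limit is at most a number $e(y)$ that tends to zero as $y\to\infty$.
- $U_n(t)\ge1$ whenever $t\ge T-2$ and $\sigma+\tau t\le u_i+2\eta$. On this range the drift of $U_n$ is at least $ct$ and its martingale part has variance at most $Ct$. Doob's inequality on dyadic intervals bounds the probability of failure by $C/T+o(1)$ for $T\ge Cy$.

Suppose both occur. Since $\varphi\ge0$, (12) shows that $Z_n<0$ on $[u_i-\eta,\sigma+3h]$ and $Z_n>0$ on $[\sigma+(T-1)\tau,\,u_i+\eta+h]$. So, for $\delta\le h$,
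$$N(O_i)=N((\sigma+h,\sigma+T\tau)),\qquad N^\delta(O_i)=N^\delta((\sigma+2h,\sigma+T\tau)).\tag{13}$$

*Step 3: the local limit in case (a).* Apply Proposition 1 conditionally on $\mathcal G_\sigma$, with $v=\sigma$ and
$$S(t)=s(u_i)t,\qquad \nu(t)=\sqrt{s(u_i)}\,(\beta t-y),\qquad \varrho=\sqrt{2s(u_i)/\pi}\,\|\varphi\|_2.$$
Here $r\sqrt\tau\sim(nh^5)^{-1/2}$. The limit is $\sqrt{2/\pi}\,\|\varphi\|_2$ times the local time at zero of $W(t)+\beta t-y$ up to time $T$. As $T\to\infty$, this local time increases to an exponential variable of mean $1/\beta$. By (13), the conditional law of $\sqrt{nh^5}N(O_i)$ converges in probability to that of $\sqrt{2/\pi}\,\|\varphi\|_2\,\mathcal E_i/\theta_i$.

*Step 4: the local limit in case (b).* By (12), $Z_n(\sigma+ht)/\iota$ converges in conditional law to $\xi(t)-y$, uniformly on $[2,T+1]$.

On $[2,\infty)$, the locally absolutely continuous process $\xi-W(1)$ is independent of $W(1)$. So almost surely $y$ is not a local extreme value of $\xi$ there, $y\notin\{\xi(2),\xi(T)\}$, and
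$$M(y)=\#\{t>2:\xi(t)=y\}<\infty.$$
The continuous mapping theorem gives
$$N^{\varepsilon h}((\sigma+2h,\sigma+Th))\xrightarrow{\mathcal D}\varepsilon^{-1}\int_2^T\mathbf 1\{(\xi(t)-y)(\xi(t+\varepsilon)-y)<0\}\,dt.$$
The right side tends to $M(y)$ as $\varepsilon\to0$ and then $T\to\infty$.

By (11) and (13), the mean total variation distance between the conditional law of the integer $N(O_i)$ and the law of $M(y)$ has upper limit at most $Ce(y)$. The variable $N(O_i)$ does not depend on $y$. Hence the laws of $M(y)$ form a Cauchy family as $y\to\infty$. Call their limit $Q$. The law of $N(O_i)$ given $\mathcal G_{u_i-2\eta}$ converges to $Q$ in probability. Since $M(y)$ is odd when $\xi(2)<y$, the probability $Q$ is carried by the odd integers.

To identify $Q$, let $M_t=\#\{t'\in\mathbb R:\xi(t')=\xi(t)\}$. The process $(\xi'(t),M_t)$ is stationary and ergodic, and $\xi(t)/t\to\beta$ as $|t|\to\infty$. The area formula and the ergodic theorem give, almost surely as $Y\to\infty$,
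$$\frac1Y\int_0^Y\mathbf 1\{M(y)=j\}\,dy=\frac1{jY}\int_0^{Y/\beta}|\xi'(t)|\,\mathbf 1\{M_t=j\}\,dt+o(1)\longrightarrow Q_\beta(\{j\}).$$
Taking expectations gives $Q=Q_\beta$.

Almost every level has finitely many preimages under $\xi$. By the area formula, $M_0<\infty$ almost surely on $\{\xi'(0)\ne0\}$. The mean of $Q_\beta$ is therefore $E|\xi'(0)|/\beta=\gamma(\beta)$.

*Step 5: return to the sample.* The variable $N(O_i)$ is $\mathcal G_{u_i+2\eta}$-measurable. After normalization, its law given $\mathcal G_{u_i-2\eta}$ has a deterministic limit. By successive conditioning, the $k$ counts and the increments of $B_n$ over the components of $[0,d]\setminus\bigcup_i[u_i-2\eta,u_i+2\eta]$ are asymptotically independent.

The sum of these increments differs from $B_n(d)$ by a centred variable of variance $O(\eta)$. Changing $\eta$ changes the counts negligibly. So the counts are asymptotically independent of $B_n(d)$, and (2) shows that they have the same joint limit under $P$. This proves (a) and (b).

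By (10), the upper limit of the normalized $\tilde P$-means is at most the mean of the limit law. For non-negative variables this implies uniform integrability, which passes to $P$ by (2). ∎

**COROLLARY 1.** – *Assume (H1)–(H3), and let $x_n=xA_n$. For any sequence $h\to0$,*
$$P(N_n=k)\to1\quad\Longleftrightarrow\quad nh^5\to\infty.$$
*For $x=0$, the integer $k$ is the number of interior local extrema of $s$.*

*Proof.* – Sufficiency is Theorem 2(c). If $nh^5$ does not tend to infinity, then Theorem 1, 2(a) or 2(b) applies along a subsequence. In the first two cases, $N_n$ divided by a sequence tending to infinity has a limit that is not almost surely zero. In the third, the limit of $N_n$ has mean greater than $k$. ∎

## 6. The concave majorant

Let $\hat F_n$ now be the least concave majorant of $F_n$ on $[0,1]$. Its slope $\hat s_n$ is the Grenander estimator. Let $\varsigma=\operatorname{argmax}_t(W(t)-t^2)$. Under (H2) and (H4), the theorem of Prakasa Rao [13] states that, for each $u\in(0,1)$,
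$$n^{1/3}(\hat s_n(u)-s(u))\xrightarrow{\mathcal D}|4s(u)s'(u)|^{1/3}\varsigma.\tag{14}$$

**THEOREM 3.** – *Assume (H2) and (H4). For $0<c<d<1$ and $x\in\mathbb R$,*
$$n^{-1/6}\,\#\{u\in[c,d]:\sqrt n(\hat F_n(u)-F(u))=x\}\xrightarrow{\mathcal D}E|\varsigma|\int_c^d|4s(u)s'(u)|^{1/3}\,\ell(du),$$
*where $\ell$ is the local time of $b^F$ at level $x$.*

*Proof.* – We work under $\tilde P$, with $h=w=n^{-1/4}$, $r=n^{1/6}$ and $\mu_n=-x$. Let $\hat F^u$ be the least concave majorant of $F_n$ on $[u-h,u+2h]$, and put
$$Z^u(z)=\sqrt n(\hat F^u-F)(u+z)-x.$$
Then (L1) holds. Since $F$ is concave, Marshall's inequality gives
$$|\zeta|\le\sup_{[u-h,u+2h]}|B_n-B_n(u-h)|,$$
so $\|\zeta\|_4\le C\sqrt h$.

Put $t_\pm=t\pm n^{-1/3}$. Let $\hat s(t)$ be the right slope at $t$ of the majorant over any interval containing $[t_-,t_+]$. The supporting line at $t$ lies above $F_n$ and touches it on both sides. Hence
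$$\inf_{z\le t}\frac{F_n(t_+)-F_n(z)}{t_+-z}\le\hat s(t)\le\sup_{z\ge t}\frac{F_n(z)-F_n(t_-)}{z-t_-}.$$
Using the concavity of $F$ again, we get
$$|\hat s(t)-s(t)|\le Cn^{-1/3}+n^{-1/2}\max_\pm\ \sup_{|z-t_\pm|\ge n^{-1/3}}\frac{|B_n(z)-B_n(t_\pm)|}{|z-t_\pm|}.$$
The inequalities of Doob and Rosenthal, applied on dyadic intervals, give
$$\|\hat s(t)-s(t)\|_q\le C_qn^{-1/3}\quad\text{for every }q<\infty.\tag{15}$$
This proves (3) and (L3), with $\rho_n(u)=\tilde E|(Z^u)'(0+)|$.

For (L2), apply (15) with $q$ large at the multiples of $h/4$ in $[h/4,1-h/4]$. The values of $s$ at consecutive points differ by at least a constant times $h$. So, with probability $1-O(1/n)$, the global majorant has a vertex between any two consecutive points. It then has vertices in both $[u-h,u]$ and $[u+h,u+2h]$ for every $u$, and it coincides with $\hat F^u$ on $[u,u+h]$.

A zero of $Z_n$ that is a local extremum requires either a vertex on the curve $F+x/\sqrt n$, or a chord between two vertices that is tangent to it. The curve is strictly concave, so at most two tangents pass through a given point. The points of $\Pi$ have a joint density given their number. Both events therefore have probability zero, and (L2) follows.

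Since $\Pi[0,1]/n=1+O_{\tilde P}(n^{-1/2})$, (14) also holds under $\tilde P$. With (15) and (L2), it gives
$$\rho_n(u)/r\to E|\varsigma|\,|4s(u)s'(u)|^{1/3}.$$

It remains to check (5). Take $\delta=\varepsilon n^{-1/3}$. Then $\delta\le\sqrt w/r$ and $w/\delta=o(r)$. By the monotonicity of the slopes, (15) and (L2), uniformly in $u$,
$$|m_\delta(u)-\rho_n(u)|\le\sqrt n\,\tilde E[\hat s_n(u)-\hat s_n(u+\delta)]+C\sqrt n\,\delta+o(r).$$
The integral of the first term over $[h,d]$ telescopes and is at most $C\sqrt n\,\delta=C\varepsilon r$. As $\varepsilon$ is arbitrary, (5) holds.

Proposition 1, with $v=0$, $\tau=1$ and $T\in\{c,d\}$, now gives the limit under $\tilde P$. Finally,
$$P(\Omega_n^c)\le\tilde P(\Omega_n^c)/p_n(n)=O(n^{-1/2}).$$
On $\Omega_n$ the count equals the number of zeros of $u\mapsto Z^u(0)$ in $[c,d]$, which is $\mathcal G_{d+2h}$-measurable. The theorem follows from (2). ∎
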